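\documentclass[aps,pra,onecolumn,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\op}[1]{|#1\rangle\langle #1|}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Dp}{\mathsf{D}}
\newcommand{\LOCC}{\mathrm{LOCC}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Memoryless Relay Can Beat the Repeaterless Key Capacity of a Pure-Loss Channel at Every Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study secret key agreement through a memoryless relay, which receives one optical mode from each of two users, measures the pair, and announces the outcome. This is the setting of measurement-device-independent quantum key distribution. We consider asymptotic capacities for known pure-loss links and an ideal measurement, with no constraint on the energy or the local operations of the users. We construct a relay measurement from a hexagonal lattice in phase space and prove an explicit lower bound on the key rate. For every end-to-end transmissivity strictly between zero and one, a suitably placed relay exceeds the repeaterless capacity. When the transmissivity is at least $0.6$, every intermediate position does so. In the limit of low loss, the rate comes within $0.294$ bits of the capacity of an ideal repeater with unlimited quantum memory. These results limit how much any upper bound can gain from the absence of memory at the relay. We also prove that a relay performing a Gaussian measurement stays below the repeaterless capacity at every distance and every intermediate position, even if the users are adaptive and non-Gaussian.
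\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Loss limits the rate of quantum key distribution (QKD) over optical fiber. A pure-loss channel of transmissivity $\eta$ supports exactly
\begin{equation}
C(\eta):=-\log_2(1-\eta)
\end{equation}
secret bits per mode, which is known as the repeaterless capacity~\cite{PGBL09,PLOB17,WTB17}. If an ideal quantum repeater divides the fiber into links of transmissivities $\eta_1$ and $\eta_2$, the capacity rises from $C(\eta_1\eta_2)$ to $C(\min\{\eta_1,\eta_2\})$~\cite{Pir19}. Such a repeater stores many signals, distills entanglement on each link, and only then connects the links.

The middle station in measurement-device-independent (MDI) QKD does much less~\cite{LCQ12,BP12}. It measures the two incoming signals and announces the result, keeping nothing for the next round. Das, B\"auml, Winczewski, and Horodecki~\cite{DBWH21} treated this station together with its links as one multiplex quantum channel. Their upper bounds therefore depend on the measurement that is actually performed, and can lie far below the repeater capacity. For dual-rail photons and a Bell measurement with success probability $q$, they found the exact capacity $q\eta_1\eta_2$. This raises the question of how much of the shortfall is due to the particular measurement, and how much is forced by the lack of memory.

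Known protocols suggest that a memoryless relay is useful only at long distances. Twin-field QKD has a rate proportional to $\sqrt{\eta}$~\cite{LYDS18}, but its prefactor is small, so that it overtakes $C(\eta)$ only at high loss. Continuous-variable MDI-QKD has high rates at short distances~\cite{POS15}, but these rates remain below $C(\eta)$.

In this work, we show that there is no minimum distance. A relay that measures one mode from each user can outperform every direct protocol on a pure-loss fiber of any length. On a short fiber it recovers more than $70\%$ of the advantage of an ideal repeater. The measurement extracts a Gottesman--Kitaev--Preskill (GKP) qudit~\cite{GKP01} from each mode and performs a Bell measurement on the two qudits. The users do not have to send GKP states: one sends half of a two-mode squeezed vacuum, and the other sends coherent states.

Section~\ref{sec:main} states the results and compares them with earlier work. Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:relay} describes the measurement and the protocol. The lower bounds are derived in Section~\ref{sec:lower}, and the upper bound for Gaussian relays in Section~\ref{sec:gauss}. Section~\ref{sec:dis} discusses what remains open. The longer proofs are given in the appendices.

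\section{Summary of the main results}\label{sec:main}

Let $P^*(\eta_1,\eta_2)$ be the secret-key-agreement capacity of Ref.~\cite{DBWH21} for two pure-loss links, optimized over all measurements of one mode from each user. The eavesdropper holds an isometric extension of the links and of the relay. The users may employ any energy and any local operations.

Our main technical result, Theorem~\ref{thm:main}, implies that for every integer $d\geq2$,
\begin{equation}\label{eq:summary}
P^*(\eta_1,\eta_2)\geq C(\eta_1)-\log_2\theta\big(d(1-\eta_1)\big)-\log_2\theta\Big(\frac{\eta_2}{d(1-\eta_2)}\Big).
\end{equation}
Here $\theta(s)=1+6e^{-2\pi s/\sqrt3}+\cdots$ is the theta series of the hexagonal lattice.

The first consequence is that a memoryless relay helps at every distance. For every $\eta\in(0,1)$ there is a position of the relay, that is, a factorization $\eta=\eta_1\eta_2$, for which
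\begin{equation}
P^*(\eta_1,\eta_2)>C(\eta).
\end{equation}
For $\eta\geq0.6$, every intermediate position works (Theorem~\ref{thm:every}).

The second consequence is that memory at the relay is worth little at low loss. With $\eta_0=\min\{\eta_1,\eta_2\}$, Theorem~\ref{thm:low} gives
\begin{equation}
C(\eta_0)-0.294\leq P^*(\eta_1,\eta_2)\leq C(\eta_0)
\end{equation}
whenever $\eta_0$ is sufficiently close to one. In this regime, no upper bound that holds for all memoryless relays can improve on the repeater capacity by more than $0.294$ bits. This applies to the bounds of Ref.~\cite{DBWH21}, maximized over measurements, and to any refinement of them.

Finally, the measurement has to be non-Gaussian. Every Gaussian measurement of the two modes yields a capacity strictly below $C(\eta_1\eta_2)$ for $\eta_1,\eta_2\in(0,1)$, whatever the users do (Theorem~\ref{thm:gauss}). For a station at the midpoint of a fiber whose length tends to zero, the comparison with direct transmission is as follows. An ideal repeater gains $1$ bit, the lattice relay gains at least $0.706$ bits, and a Gaussian relay loses at least $0.442$ bits.

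\subsection{Relation to prior works}

To our knowledge, all earlier protocols with a memoryless measuring relay exceed the repeaterless capacity only beyond a positive threshold of loss. For example, the phase-matching protocol of Ref.~\cite{LL18} has rate about $0.0714\sqrt\eta$ with ideal devices, which crosses $C(\eta)$ near $26$~dB. Protocols that combine Gaussian inputs with photon-counting relays also cross it at long distances~\cite{WGHR21,Pir26,ITR26}. Reference~\cite{WGHR22} approaches the repeater capacity at all distances, using many modes, iterated purification, and quantum memories.

GKP codes have been proposed for repeater chains~\cite{RNX21,FAL21} and for error correction in continuous-variable MDI-QKD~\cite{ZP26}. The closest work on the coding side is that of Zheng \textit{et al.}~\cite{ZHL24}. They expressed the near-optimal fidelity of GKP codes under loss and amplification through lattice sums, and showed that multimode GKP codes attain the quantum capacity for suitable channel parameters. Our estimate for Alice's link is an entropic relative of their analysis. We use a single mode at a code dimension for which the decoding error does not vanish, and we avoid decoding either link separately.

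Bob hides his key in a coset of a lattice by sampling from a discrete Gaussian distribution. This idea comes from classical wiretap coding~\cite{LLBS14}, and lattices have also been used with classical untrusted relays~\cite{VKT15}. What we add is the observation that a whole coset of coherent states is mapped by the relay to one pure qudit state. As a result, the coherent information of the other link becomes a key rate, and only the leakage of the coset is subtracted.

Namiki \textit{et al.}~\cite{NGGL14} proved that Gaussian stations which regenerate and forward a signal cannot serve as repeaters. Theorem~\ref{thm:gauss} is a counterpart for measuring relays. It follows by reduction to the thermal-channel bounds of Ref.~\cite{PLOB17}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations and definitions}

We write $\log$ for the binary logarithm. The von Neumann entropy, mutual information, and relative entropy are denoted by $S$, $I$, and $D(\cdot\Vert\cdot)$. The displacement operators $\Dp(v)=e^{va^\dag-\bar va}$ of a mode satisfy
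\begin{equation}
\Dp(v)\Dp(w)=e^{i\im(v\bar w)}\Dp(v+w),\qquad
\bra{\gamma}\Dp(v)\ket{\gamma}=e^{-|v|^2/2}\chi_v(\gamma),
\end{equation}
where $\ket\gamma=\Dp(\gamma)\ket0$ is a coherent state and $\chi_v(\gamma):=e^{2i\im(v\bar\gamma)}$. The pure-loss channel $\mc L_\eta$ has the isometric extension $\ket\alpha\mapsto\ket{\sqrt\eta\,\alpha}\otimes\ket{\sqrt{1-\eta}\,\alpha}$. The quantum-limited amplifier of gain $G$ is denoted by $\mc A_G$. See Ref.~\cite{WPG12} for background on Gaussian states and channels.

Let $\tau=e^{i\pi/3}$ and $\tau_2=\im\tau=\sqrt3/2$. The hexagonal lattice $L\subset\mathbb C$ is generated by $e_1=1/\sqrt{\tau_2}$ and $e_2=\tau/\sqrt{\tau_2}$. Its unit cell has area one, and $|me_1+ne_2|^2=\frac{2}{\sqrt3}(m^2+mn+n^2)$. The three smallest nonzero values of $m^2+mn+n^2$ are $1$, $3$, and $4$, each taken six times, and the next value is $7$. The theta series
\begin{equation}
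\theta(s):=\sum_{u\in L}e^{-\pi s|u|^2}
\end{equation}
is decreasing in $s>0$. The dual lattice of $L$ is a rotation of $L$, so Poisson summation gives
\begin{equation}\label{eq:poisson}
\theta(s)=s^{-1}\theta(1/s).
\end{equation}

\subsection{Memoryless relays as multiplex channels}

Throughout, $\eta_1,\eta_2\in(0,1)$ are the transmissivities of the links from Alice and from Bob to the relay, and $\epsilon_i:=1-\eta_i$.

\begin{definition}
Let $M=\{M_z\}_z$ be a POVM on two modes. The relay channel takes one mode from each user and returns the outcome to both:
\begin{equation}
\mc N^M(\rho):=\sum_z\Tr\big[M_z(\mc L_{\eta_1}\otimes\mc L_{\eta_2})(\rho)\big]\,\op{z}_{Z_A}\otimes\op{z}_{Z_B}.
\end{equation}
\end{definition}

This is the MDI channel of Ref.~\cite{DBWH21} for bosonic links. Its secret-key-agreement capacity $\hat P_{\LOCC}(\mc N^M)$ is the largest asymptotic number of secret bits per use, with vanishing error, when the uses are interleaved with local operations and classical communication (LOCC) between Alice and Bob. Eve receives all public messages and the environment of an isometric extension of $\mc N^M$. She thus holds the lost modes $E_1$ and $E_2$, the outcome, and anything left in the relay. Equivalently, the users have to produce an approximate private state~\cite{HHHO05}. We define
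\begin{equation}
P^*(\eta_1,\eta_2):=\sup_M\hat P_{\LOCC}(\mc N^M),
\end{equation}
where the supremum is over POVMs with finitely many outcomes.

The function $P^*$ is symmetric. It is nondecreasing in each argument, because extra loss can be included in $M$. Handing the relay and one link to a user leaves a point-to-point channel, so that~\cite{PLOB17,Pir19}
\begin{equation}\label{eq:cut}
P^*(\eta_1,\eta_2)\leq C(\min\{\eta_1,\eta_2\}).
\end{equation}

We use the Devetak--Winter theorem~\cite{DW05} in the following form. Suppose that Bob, Alice, and Eve share independent copies of a finite-dimensional state $\rho_{YRE}$ in which $Y$ is classical. Then the key rate $I(Y;R)-I(Y;E)$ is achievable.

\section{The lattice relay}\label{sec:relay}

\subsection{The measurement}

Fix an integer $d\geq2$ and put $\Dp_u:=\Dp(\sqrt{\pi/d}\,u)$ for $u\in L$. Then
\begin{equation}\label{eq:cocycle}
\Dp_u\Dp_{u'}=e^{i\pi\im(u\bar u')/d}\,\Dp_{u+u'}.
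\end{equation}
The operators $\Dp_{e_1}$ and $\Dp_{e_2}$ are exponentials of conjugate quadratures. In a suitable position representation they therefore act as
\begin{equation}
(\Dp_{e_1}\psi)(\xi)=e^{2\pi i\xi/d}\psi(\xi),\qquad(\Dp_{e_2}\psi)(\xi)=\psi(\xi+1).
\end{equation}
For $t=(t',t'')\in[0,1)^2$, define the vector $J_t\psi\in\mathbb C^d$ by
\begin{equation}
(J_t\psi)_j:=\sum_{n\in\mathbb Z}e^{-2\pi int''}\psi(t'+j+nd),\qquad j=0,\dots,d-1.
\end{equation}
This is the Zak transform~\cite{Zak67}. By Parseval's identity, it is a unitary from the mode onto $L^2([0,1)^2;\mathbb C^d)$. The variable $t$ is the GKP syndrome, and $\mathbb C^d$ is the logical qudit.

Substitution shows that
\begin{equation}\label{eq:intertwine}
J_t\Dp_u=W_t(u)J_t,
\end{equation}
where the $d\times d$ unitaries $W_t(u)$ obey the multiplication rule~\eqref{eq:cocycle}. Explicitly, $W_t(e_1)$ is diagonal with entries $e^{2\pi i(t'+j)/d}$, and $W_t(e_2)$ is the cyclic shift with one entry multiplied by $e^{2\pi it''}$. Their $d$th powers are the scalars $e^{2\pi it'}$ and $e^{2\pi it''}$. Two properties follow.

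\begin{enumerate}
\item[(W1)] For fixed $t$, the matrix $W_t(u)$ depends only on the class of $u$ in $L/dL$, up to a phase. The $d^2$ classes give an orthogonal basis of unitaries. Conjugation by a uniformly random one of them turns every state into the maximally mixed state.
\item[(W2)] The functions $t\mapsto W_t(u)$, $u\in L$, form an orthonormal basis for the inner product $\frac1d\int dt\,\Tr[X_t^\dag X'_t]$. Indeed, as $u$ runs through one class, the phases in (W1) run through all characters of $[0,1)^2$, up to constant signs.
\end{enumerate}

\begin{definition}
The lattice measurement applies the Zak transform to both incoming modes and measures the syndromes $T_1$ and $T_2$. It then measures the two qudits $Q_1Q_2$ in a basis of maximally entangled states. The announced outcome $Z$ consists of both syndromes and the result of this Bell measurement.
\end{definition}

\subsection{The key agreement protocol}

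In each round, Alice prepares a pure state of a reference system $R$ and a mode, and sends the mode. Bob chooses a uniformly random class $Y\in L/dL$. He then chooses a point $u$ of this class from some distribution, and sends the coherent state of amplitude $\sqrt{\pi/(d\eta_2)}\,u$. The relay receives $\Dp_u\ket0$ from him. Bob's raw key is $Y$, and he keeps $u$ private. Alice stores her reference systems and later recovers the raw key by a collective measurement, helped by a public message from Bob.

\begin{lemma}\label{lem:swap}
For every pure state of Alice and every choice of Bob's distributions on the classes,
\begin{equation}\label{eq:swap}
P^*(\eta_1,\eta_2)\geq S(Q_1|E_1T_1)-I(Y;E_2).
\end{equation}
The conditional entropy is evaluated before the Bell measurement.
\end{lemma}

\begin{proof}
Assume first that Alice sends a bounded number of photons and that Bob uses finitely many points. Then $R$, $E_1$, and $E_2$ are effectively finite dimensional.

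By Eq.~\eqref{eq:intertwine} and (W1), the vector $J_{t_2}\Dp_u\ket0=W_{t_2}(u)J_{t_2}\ket0$ depends on $u$ only through $Y$, up to a phase. This has two consequences. Given $Y$ and $Z$, the state of $RE_1$ is pure. Given $Y$, the system $E_2$ is independent of $RE_1Z$.

The first consequence gives $S(R|YZ)=S(E_1|YZ)$, and hence
\begin{equation}
I(Y;R|Z)-I(Y;E_1|Z)=S(R|Z)-S(E_1|Z).
\end{equation}
After averaging over $Y$, the qudit $Q_2$ is maximally mixed for every $t_2$, by (W1). The Bell outcome and $T_2$ are then independent of $RE_1T_1$. Since $RQ_1E_1$ is pure given $T_1$, we obtain
\begin{equation}\label{eq:step1}
I(Y;R|Z)-I(Y;E_1|Z)=S(R|T_1)-S(E_1|T_1)=S(Q_1|E_1T_1).
\end{equation}
The second consequence gives
\begin{equation}\label{eq:step2}
I(Y;E_2|E_1Z)\leq I(YE_1Z;E_2)=I(Y;E_2).
\end{equation}
By the chain rule and Eqs.~\eqref{eq:step1} and~\eqref{eq:step2}, the quantity
\begin{equation}\label{eq:dw}
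I(Y;R|Z)-I(Y;E_1E_2|Z)
\end{equation}
is at least the right-hand side of Eq.~\eqref{eq:swap}.

We now pass to finitely many outcomes. The light that reaches the relay lies in a finite-dimensional subspace $\mc K$. On this subspace, the lattice measurement is given by vectors $m_z\in\mc K$ with $\int dz\,\op{m_z}=\openone_{\mc K}$. The quantity~\eqref{eq:dw} equals $\int dz\,g(m_z)$, where $g(m_z)$ is the probability density of $z$ times the difference of the mutual informations given $z$. The function $g$ satisfies $g(\sqrt w\,m)=w\,g(m)$ for $w\geq0$.

Apply Carath\'eodory's theorem to the finite-dimensional integral of $(\op{m_z},g(m_z))$. It gives finitely many outcomes $z_i$ and weights $w_i\geq0$ such that the operators $w_i\op{m_{z_i}}$ sum to $\openone_{\mc K}$ and give the same value of~\eqref{eq:dw}. Together with the projector onto $\mc K^\perp$, they form a finite POVM. Every effect that occurs has rank one, so the relay is left in a state determined by the outcome. Eve's information is therefore $E_1E_2Z$, and the Devetak--Winter theorem shows that~\eqref{eq:dw} is achievable.

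For general inputs, truncate Alice's photon number and Bob's distributions. The truncated states converge in trace norm. Both terms in Eq.~\eqref{eq:swap} then converge, because $Q_1$ and $Y$ have fixed finite dimensions and the continuity bound for conditional entropy does not depend on the conditioning system~\cite{Win16}.
\end{proof}

\section{Lower bounds on privacy}\label{sec:lower}

\subsection{The rate of the lattice relay}

Both terms in Lemma~\ref{lem:swap} are controlled by one function. For $s>0$, define operators on $\ell^2(L)$ by
\begin{equation}\label{eq:frame}
U_u\,\delta_{u'}:=e^{i\pi s\im(u\bar u')}\delta_{u+u'},\qquad
F_s:=\sum_{u\in L}e^{-\pi s|u|^2/2}\,U_u,
\end{equation}
where $\{\delta_u\}$ is the standard basis. This series is the Janssen representation of the frame operator of a lattice of coherent states with density $s$~\cite{Jan95}. The operator $F_s$ is self-adjoint and has norm at most $\theta(s/2)$. Let $\nu_s$ be its spectral measure in the vector $\delta_0$, and set
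\begin{equation}
\Delta(s):=\int x\log|x|\;\nu_s(dx).
\end{equation}
The moments of $\nu_s$ are continuous in $s$ and its support is locally bounded. By polynomial approximation, $\Delta$ is continuous.

\begin{theorem}\label{thm:main}
For $\eta_1,\eta_2\in(0,1)$ and an integer $d\geq2$, let
\begin{equation}
s_1:=\frac{1}{d(1-\eta_1)},\qquad s_2:=\frac{\eta_2}{d(1-\eta_2)}.
\end{equation}
Then
\begin{align}
P^*(\eta_1,\eta_2)&\geq\log d-\Delta(s_1)-\Delta(s_2)\label{eq:main1}\\
&\geq C(\eta_1)-\log\theta(1/s_1)-\log\theta(s_2).\label{eq:main2}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:main}. There Alice uses a two-mode squeezed vacuum, Bob uses a discrete Gaussian distribution on each class, and both energies tend to infinity. We chose the hexagonal lattice because it minimizes the theta series among planar lattices of unit area~\cite{Mon88}.

\begin{corollary}\label{cor:r}
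Let $r:=\sqrt{\eta_2\epsilon_1/\epsilon_2}$. If $\eta_2\geq9\epsilon_1\epsilon_2$, then
\begin{equation}\label{eq:r}
P^*(\eta_1,\eta_2)\geq C(\eta_1)-\log\big[\theta(r)\,\theta(\sqrt3\,r/2)\big].
\end{equation}
The subtracted term is $O(e^{-\pi r})$ as $r\to\infty$.
\end{corollary}

\begin{proof}
By assumption, $x:=r/\epsilon_1\geq3$. Consecutive integers from $3$ onward have ratio at most $4/3$, so some integer $d\geq3$ satisfies $\sqrt3/2\leq d/x\leq2/\sqrt3$. For this choice, $1/s_1=rd/x$ and $s_2=rx/d$. One of these numbers is at least $r$, and the other is at least $\sqrt3\,r/2$. The claim follows from Eq.~\eqref{eq:main2} and the monotonicity of $\theta$.
\end{proof}

For fixed $\eta_1$ and $\eta_2\to1$, the difference between $P^*$ and the upper bound~\eqref{eq:cut} thus vanishes faster than any power of $1-\eta_2$.

\subsection{Beating the repeaterless capacity}

Suppose that the relay is moved a short distance from Bob toward Alice. The capacity of Alice's link increases to first order in this distance. By Corollary~\ref{cor:r}, the cost of the new link to Bob vanishes to all orders. This is the mechanism behind the next theorem.

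\begin{theorem}\label{thm:every}
Let $\eta\in(0,1)$, and let $\eta_1,\eta_2\in(0,1)$ satisfy $\eta_1\eta_2=\eta$.
\begin{enumerate}
\item[(i)] If $\eta_2$ is sufficiently close to one, depending on $\eta$, then $P^*(\eta_1,\eta_2)>C(\eta)$.
\item[(ii)] If $\eta\geq0.6$, then $P^*(\eta_1,\eta_2)>C(\eta)$ for all such $\eta_1,\eta_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
With $r$ as in Corollary~\ref{cor:r},
\begin{equation}
C(\eta_1)-C(\eta)=\log\Big(1+\frac{\eta_1\epsilon_2}{\epsilon_1}\Big)=\log\Big(1+\frac{\eta}{r^2}\Big).
\end{equation}
It is therefore enough to have $\eta_2\geq9\epsilon_1\epsilon_2$ and
\begin{equation}\label{eq:criterion}
\beta(r):=r^2\big[\theta(r)\,\theta(\sqrt3\,r/2)-1\big]<\eta.
\end{equation}
The function $\beta$ is a sum of terms $r^2e^{-cr}$ with $c\geq\pi$. It is thus decreasing for $r\geq2/\pi$, and it tends to zero as $r\to\infty$.

If $\eta$ is fixed and $\eta_2\to1$, then $\epsilon_1\to1-\eta>0$ and $r\to\infty$. Both conditions eventually hold, which proves (i).

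For (ii), we may assume $\eta_1\leq\eta_2$ by symmetry. Then $r^2\geq\eta_2\geq\sqrt{0.6}>0.88^2$. Moreover, $\epsilon_1\epsilon_2\leq(1-\sqrt\eta)^2<0.051$, so $\eta_2\geq9\epsilon_1\epsilon_2$. Finally,
\begin{equation}
\beta(r)\leq\beta(0.88)<0.88^2\,(1.247\times1.380-1)<0.56<\eta.
\end{equation}
\end{proof}

By the proof of Lemma~\ref{lem:swap}, each of these strict inequalities is realized with finite energy, finitely many coherent states, and a measurement with finitely many outcomes. Table~\ref{tab:rates} shows the size of the advantage in four examples.

\begin{table}[ht]
\begin{ruledtabular}
\begin{tabular}{ccccccc}
$\eta$ & Length (km) & $\eta_1$ & $\eta_2$ & $d$ & Lower bound~\eqref{eq:main2} & $C(\eta)$\\
\hline
$0.81$ & $4.6$ & $9/10$ & $9/10$ & $9$ & $2.81$ & $2.40$\\
$0.5$ & $15$ & $5/8$ & $4/5$ & $3$ & $1.20$ & $1.00$\\
$0.1$ & $50$ & $4/35$ & $7/8$ & $3$ & $0.172$ & $0.152$\\
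$0.01$ & $100$ & $1/90$ & $9/10$ & $3$ & $0.0157$ & $0.0145$
\end{tabular}
\end{ruledtabular}
\caption{Key rates in bits per round for pure-loss links. Lengths correspond to $0.2$~dB/km. The lower bounds are rounded down, and the positions of the relay are not optimized.}\label{tab:rates}
\end{table}

\subsection{Approaching the repeater capacity}

At $s=1$ the unitaries in Eq.~\eqref{eq:frame} commute, and $\Delta$ can be evaluated exactly (see Appendix~\ref{app:delta}).

\begin{proposition}\label{prop:delta}
The value of $\Delta$ at $s=1$ is smaller than $0.1466$.
\end{proposition}

\begin{theorem}\label{thm:low}
There is an $\eta_*<1$ such that, whenever $\eta_0=\min\{\eta_1,\eta_2\}\geq\eta_*$,
\begin{equation}
C(\eta_0)-0.294\leq P^*(\eta_1,\eta_2)\leq C(\eta_0).
\end{equation}
\end{theorem}

\begin{proof}
The upper bound is Eq.~\eqref{eq:cut}. For the lower bound, monotonicity lets us take $\eta_1=\eta_2=\eta_0$. Choose $d=\lfloor1/(1-\eta_0)\rfloor$. As $\eta_0\to1$, we have $\log d-C(\eta_0)\to0$ and $s_1,s_2\to1$. By Eq.~\eqref{eq:main1} and the continuity of $\Delta$, the limit superior of $C(\eta_0)-P^*(\eta_0,\eta_0)$ is at most $2\Delta(1)<0.294$.
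\end{proof}

Since $C(\eta_0)-C(\eta_0^2)=\log(1+\eta_0)\to1$, a relay at the midpoint gains at least $0.706$ bits over direct transmission in this limit.

\section{Limitations on Gaussian relays}\label{sec:gauss}

We call a measurement of two modes Gaussian if it consists of a Gaussian unitary followed by homodyne or heterodyne detection of each mode, or if it is a classical postprocessing of such a measurement. Its outcome may be continuous. The Bell detection of continuous-variable MDI-QKD is an example.

For $\eta_1<\eta_2$ and $\eta_1+\eta_2>1$, define
\begin{equation}\label{eq:phi}
\Phi(\eta_1,\eta_2):=\log\frac{\eta_2}{\epsilon_1}-\frac{\epsilon_2}{\eta_2-\eta_1}\log\frac{\eta_1\epsilon_1}{\eta_2\epsilon_2}.
\end{equation}
We set $\Phi=0$ for $\eta_1+\eta_2\leq1$. On the diagonal, $\Phi$ extends continuously by
\begin{equation}
\Phi(\eta_0,\eta_0)=\log\frac{\eta_0}{1-\eta_0}-\frac{2\eta_0-1}{\eta_0}\log e,\qquad\eta_0>\tfrac12.
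\end{equation}

\begin{theorem}\label{thm:gauss}
Let $0<\eta_1\leq\eta_2<1$. For every Gaussian measurement $M$ of the two modes,
\begin{equation}
\hat P_{\LOCC}(\mc N^M)\leq\Phi(\eta_1,\eta_2)<C(\eta_1\eta_2).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. As $\eta_0\to1$, we have $\Phi(\eta_0,\eta_0)=C(\eta_0)-\log e+o(1)$. At the midpoint of a sufficiently short fiber, the lattice relay therefore exceeds every Gaussian relay by more than $1.14$ bits per round.

\section{Discussion}\label{sec:dis}

We have shown that, for pure-loss links, the absence of memory at the relay does not impose a threshold distance for beating direct transmission. At low loss it costs at most $0.294$ bits relative to an ideal repeater. The much larger shortfall of dual-rail and Gaussian relays in this regime is caused by their encodings and measurements.

These are statements about capacities in the model of Ref.~\cite{DBWH21}, where the channel is known and Eve holds its isometric extension. We have not analyzed parameter estimation, excess noise, or approximate GKP measurements. Although the relay has no memory, our protocol requires a quantum memory and a collective measurement in Alice's laboratory. At long distances, twin-field protocols give much higher rates than Theorem~\ref{thm:main}.

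We have not proved that $2\Delta(1)$ is the optimal gap at low loss, or even that the optimal gap is positive. We also do not know whether a relay fixed at the midpoint beats the repeaterless capacity at every distance. Theorem~\ref{thm:every} settles this for short fibers and twin-field QKD settles it for long ones, which leaves an intermediate range. A further question is how the gap to the cut bound grows with the number of users in MDI conference key agreement.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Two lemmas}

For $0<q<1$, let $\mu=q/(1-q)$. Let $\sigma_q=(1-q)q^{a^\dag a}$ be the thermal state of mean photon number $\mu$, and let $p_q(\gamma)=e^{-|\gamma|^2/\mu}/(\pi\mu)$. Recall that
\begin{equation}\label{eq:thermalchar}
\Tr[\sigma_q\Dp(w)]=e^{-(\mu+1/2)|w|^2}.
\end{equation}

\begin{lemma}\label{lem:sandwich}
For every $w\in\mathbb C$,
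\begin{equation}
\int d^2\gamma\;p_q(\gamma)\chi_w(\gamma)\op\gamma=e^{-q|w|^2/2}\,\sigma_q^{1/2}\,\Dp(\sqrt q\,w)\,\sigma_q^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The resolution of the identity by coherent states gives
\begin{equation}
\int\frac{d^2\alpha}{\pi}\,\chi_v(\alpha)\op\alpha=e^{-\bar va}e^{va^\dag}=e^{-|v|^2/2}\Dp(v).
\end{equation}
Multiply by $\sigma_q^{1/2}$ on both sides, and use $\sigma_q^{1/2}\ket\alpha=\sqrt{1-q}\,e^{-(1-q)|\alpha|^2/2}\ket{\sqrt q\,\alpha}$. The substitutions $\gamma=\sqrt q\,\alpha$ and $v=\sqrt q\,w$ give the claim.
\end{proof}

We also need the inequality of Hiai and Petz~\cite{HP91}. For a faithful state $\omega$ and a bounded operator $F\geq0$, it reads
\begin{equation}\label{eq:hp}
D(\omega^{1/2}F\omega^{1/2}\Vert\omega)\leq\Tr[\omega F\log F].
\end{equation}
It holds in any dimension by data processing. Indeed, let $\Pi$ be the spectral resolution of $F$ and let $\nu=\Tr[\omega\Pi(\cdot)]$. The channel $h\nu\mapsto\omega^{1/2}h(F)\omega^{1/2}$ sends the classical measures $x\,\nu(dx)$ and $\nu(dx)$ to the two arguments on the left. Their relative entropy is the right-hand side. States and operators below may depend on a classical variable $t$, in which case the trace includes the integral over $t$.

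\begin{lemma}\label{lem:limit}
For each $q\in(0,1)$, let $\omega_q$ be a faithful state and let $\{V^q_u\}_{u\in L}$ be unitaries with
\begin{equation}
V^q_uV^q_{u'}=e^{i\pi s(q)\im(u\bar u')}V^q_{u+u'},\qquad s(q)>0.
\end{equation}
Suppose that, as $q\to1$, we have $s(q)\to s>0$ and $\Tr[\omega_qV^q_u]\to0$ for each $u\neq0$. Suppose also that $\rho_q$ is a state which is a positive multiple of $\omega_q^{1/2}F^q\omega_q^{1/2}$, where
\begin{equation}
F^q=\sum_{u\in L}e^{-\pi s(q)|u|^2/2}\,V_u^q.
\end{equation}
Then
\begin{equation}
\limsup_{q\to1}D(\rho_q\Vert\omega_q)\leq\Delta(s)\leq\log\theta(s).
\end{equation}
\end{lemma}

\begin{proof}
The operator $F^q$ is positive, because $\rho_q$ is positive and $\omega_q$ is faithful. Its norm is at most $\theta(s(q)/2)$, which stays bounded as $q\to1$. Its $n$th moment in the state $\omega_q$ is
\begin{equation}
\sum_{u_1,\dots,u_n\in L}\exp\Big(-\frac{\pi s(q)}{2}\sum_j|u_j|^2+i\pi s(q)\sum_{j<k}\im(u_j\bar u_k)\Big)\Tr\big[\omega_qV^q_{u_1+\dots+u_n}\big].
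\end{equation}
By dominated convergence, only the terms with $u_1+\dots+u_n=0$ survive in the limit. Their sum is the $n$th moment of $\nu_s$.

The spectral measures of $F^q$ in $\omega_q$ therefore converge weakly to $\nu_s$, within a common compact interval. In particular, $\nu_s$ is supported on $[0,\infty)$. It also follows that $N_q:=\Tr[\omega_qF^q]\to1$ and $\Tr[\omega_qF^q\log F^q]\to\Delta(s)$. Applying Eq.~\eqref{eq:hp} to $F^q/N_q$ proves the first inequality.

The first two moments of $\nu_s$ are $1$ and $\theta(s)$. Jensen's inequality for the probability measure $x\,\nu_s(dx)$ gives $\Delta(s)\leq\log\theta(s)$.
\end{proof}

\subsection{Alice's link}

Alice sends half of a two-mode squeezed vacuum with mean photon number $\mu/\epsilon_1$. Put $\lambda=\eta_1/\epsilon_1$. The mode $C_1$ at the relay and the lost mode $E_1$ are in the state
\begin{equation}
\rho_{C_1E_1}=\int d^2\gamma\;p_q(\gamma)\,\op{\sqrt\lambda\,\gamma}\otimes\op\gamma.
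\end{equation}
For $v=\sqrt{\pi/d}\,u$, Lemma~\ref{lem:sandwich} gives
\begin{equation}\label{eq:coeff}
\Tr_{C_1}[\Dp_u\,\rho_{C_1E_1}]
=e^{-|v|^2/2}\int d^2\gamma\;p_q(\gamma)\chi_{\sqrt\lambda v}(\gamma)\op\gamma
=e^{-(1+q\lambda)|v|^2/2}\,\sigma_q^{1/2}\Dp(\sqrt{q\lambda}\,v)\sigma_q^{1/2}.
\end{equation}

After the syndrome measurement, the state $\rho_q$ of $T_1Q_1E_1$ has the density $J_t\rho_{C_1E_1}J_t^\dag$. We expand it in the basis (W2). By Eq.~\eqref{eq:intertwine} and the unitarity of the Zak transform, its coefficients are the operators in Eq.~\eqref{eq:coeff}:
\begin{equation}
J_t\rho_{C_1E_1}J_t^\dag=\frac1d\sum_{u\in L}W_t(u)^\dag\otimes\Tr_{C_1}[\Dp_u\,\rho_{C_1E_1}].
\end{equation}
Thus $\rho_q$ has the form required in Lemma~\ref{lem:limit}, with
\begin{equation}
\omega_q=dt\otimes\frac{\openone}{d}\otimes\sigma_q,\qquad
V_u^q=W_t(-u)\otimes\Dp\big(\sqrt{\pi q\lambda/d}\;u\big),\qquad
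s(q)=\frac{1+q\lambda}{d}.
\end{equation}
In the multiplication rule of the $V^q_u$, the first tensor factor contributes $1/d$ to $s(q)$ and the second contributes $q\lambda/d$. By (W2), $\Tr[\omega_qV^q_u]=0$ for $u\neq0$. Moreover, $s(q)\to(1+\lambda)/d=s_1$.

Write $\rho_{T_1E_1}$ for the marginal of $\rho_q$. We have
\begin{equation}
D(\rho_q\Vert\omega_q)=\log d-S(Q_1|E_1T_1)+D(\rho_{T_1E_1}\Vert dt\otimes\sigma_q),
\end{equation}
and the last term is nonnegative. Lemma~\ref{lem:limit} therefore gives
\begin{equation}\label{eq:alice}
\liminf_{q\to1}S(Q_1|E_1T_1)\geq\log d-\Delta(s_1).
\end{equation}

\subsection{Bob's link}

When Bob chooses $u$, the mode $E_2$ is in the coherent state of amplitude $\gamma=\sqrt{\pi\epsilon_2/(d\eta_2)}\,u$. As $u$ runs through a class $y$, this amplitude runs through a coset $\gamma_y+\sqrt{\pi/s_2}\,L$. Given $y$, let Bob choose $u$ with probability proportional to $p_q(\gamma)$.

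The characters $\chi_w$ that are trivial on $\sqrt{\pi/s_2}\,L$ are those with $w\in\sqrt{\pi s_2}\,L$. Apply Poisson summation to each Fock matrix element of Eve's conditional state $\rho^y_q$, and then use Lemma~\ref{lem:sandwich}. Up to positive constants, this gives
\begin{align}
\rho_q^y&\propto\sum_{\gamma\in\gamma_y+\sqrt{\pi/s_2}\,L}p_q(\gamma)\op\gamma
\;\propto\sum_{w\in\sqrt{\pi s_2}\,L}\chi_w(-\gamma_y)\int d^2\gamma\;p_q(\gamma)\chi_w(\gamma)\op\gamma\nonumber\\
&=\sigma_q^{1/2}\Big[\sum_{w\in\sqrt{\pi s_2}\,L}e^{-q|w|^2/2}\,\chi_w(-\gamma_y)\,\Dp(\sqrt q\,w)\Big]\sigma_q^{1/2}.
\end{align}
This again has the form required in Lemma~\ref{lem:limit}. Now $\omega_q=\sigma_q$, $s(q)=qs_2$, and $V_u^q=\chi_w(-\gamma_y)\Dp(\sqrt q\,w)$ with $w=\sqrt{\pi s_2}\,u$. The condition on the traces follows from Eq.~\eqref{eq:thermalchar}. Since $I(Y;E_2)\leq d^{-2}\sum_yD(\rho^y_q\Vert\sigma_q)$, we obtain
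\begin{equation}\label{eq:bob}
\limsup_{q\to1}I(Y;E_2)\leq\Delta(s_2).
\end{equation}

Lemma~\ref{lem:swap} and Eqs.~\eqref{eq:alice} and~\eqref{eq:bob} prove Eq.~\eqref{eq:main1}. Lemma~\ref{lem:limit} also gives $\Delta(s_i)\leq\log\theta(s_i)$. By Eq.~\eqref{eq:poisson},
\begin{equation}
\log d-\log\theta(s_1)=\log(ds_1)-\log\theta(1/s_1)=C(\eta_1)-\log\theta(1/s_1),
\end{equation}
and Eq.~\eqref{eq:main2} follows.\qed

\section{Proof of Proposition~\ref{prop:delta}}\label{app:delta}

At $s=1$, the operators $U_{e_1}$ and $U_{e_2}$ commute, and $U_u=(-1)^{mn}U_{e_1}^mU_{e_2}^n$ for $u=me_1+ne_2$. Their joint spectral measure in $\delta_0$ is uniform on the torus. Hence $\nu_1$ is the distribution of
\begin{equation}\label{eq:f}
f(x,y)=\sum_{m,n\in\mathbb Z}(-1)^{mn}e^{-\pi|u|^2/2}\,e^{2\pi i(nx-my)}
\end{equation}
for uniform $(x,y)\in\mathbb R^2/\mathbb Z^2$.

Let $\vartheta(\zeta)=\sum_ke^{i\pi\tau k^2+2\pi ik\zeta}$ be the Jacobi theta function. We use the classical identity
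\begin{equation}\label{eq:jacobi}
f(x,y)=\sqrt{2\tau_2}\,\Big|\sum_{k\in\mathbb Z}e^{i\pi\tau(k+y)^2+2\pi ikx}\Big|^2
=\sqrt{2\tau_2}\;e^{-2\pi\tau_2y^2}\,|\vartheta(x+\tau y)|^2.
\end{equation}
To check it, note that the coefficient of $e^{2\pi i(nx-my)}$ in the middle expression is the Gaussian integral
\begin{equation}
\sqrt{2\tau_2}\int_{\mathbb R}dy\;e^{i\pi\tau(y+n)^2-i\pi\bar\tau y^2+2\pi imy}=(-1)^{mn}e^{-\pi|m+n\tau|^2/(2\tau_2)}.
\end{equation}

We next find the Fourier coefficients of $\ln f$. In the variable $\zeta=x+\tau y$, the torus has area $\tau_2$. The function $\vartheta$ has one simple zero on it, at $\zeta_0=(1+\tau)/2$. Thus
\begin{equation}
\nabla^2\ln f=4\pi\delta(\zeta-\zeta_0)-4\pi/\tau_2.
\end{equation}
The character $e^{2\pi i(nx-my)}$ is an eigenfunction of $-\nabla^2$ with eigenvalue $4\pi^2|u|^2/\tau_2$. For $u\neq0$, its coefficient in $\ln f$ is therefore $-(-1)^{m+n}/(\pi|u|^2)$.

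The constant coefficient follows from the triple product formula
\begin{equation}
\vartheta(\zeta)=\prod_{k\geq1}\big(1-e^{2\pi ik\tau}\big)\big(1+e^{(2k-1)\pi i\tau+2\pi i\zeta}\big)\big(1+e^{(2k-1)\pi i\tau-2\pi i\zeta}\big).
\end{equation}
For $|y|<1/2$, the logarithms of the second and third factors average to zero over $x$. Put $p=e^{-\pi/\sqrt3}=0.163033\ldots$, so that $e^{2\pi i\tau}=-p^3$. Averaging the logarithm of Eq.~\eqref{eq:jacobi} over $x$ and over $|y|<1/2$ gives
\begin{equation}
\int\ln f=\frac{\ln3}{4}-\frac{\pi\sqrt3}{12}+2\sum_{k\geq1}\ln\big(1-(-p^3)^k\big).
\end{equation}

Since $\ln f$ is square integrable, Parseval's identity gives the exact value
\begin{equation}
\Delta(1)\ln2=\int f\ln f=\int\ln f-\sum_{u\neq0}(-1)^{mn+m+n}\,\frac{e^{-\pi|u|^2/2}}{\pi|u|^2}.
\end{equation}
The sign $(-1)^{mn+m+n}$ is negative unless $m$ and $n$ are both even. Keep the terms with $k\leq2$ and those with $m^2+mn+n^2\leq4$. The omitted terms contribute less than $10^{-5}$ in absolute value, and the remaining ones are
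\begin{equation}
\frac{\ln3}{4}-\frac{\pi\sqrt3}{12}+2\ln\big[(1+p^3)(1-p^6)\big]+\frac{\sqrt3}{2\pi}\Big(6p+2p^3-\frac32p^4\Big).
\end{equation}
To five decimal places, these four terms are $0.27465$, $-0.45345$, $0.00861$, and $0.27175$. Hence $\Delta(1)\ln2<0.1016$, and $\Delta(1)<0.1466$.\qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\subsection{Simulation by a point-to-point channel}

Classical postprocessing cannot increase the capacity, because the users could perform it themselves. Suppose first that both modes are heterodyned. Then the effects of $M$ are proportional to the displacements of a pure two-mode Gaussian state $m$.

Put $G_i=1/\eta_i$. The adjoint of $\mc L_{\eta_i}$ is $G_i\mc A_{G_i}$. After rescaling the outcome, the effects of $\mc N^M$ on the users' inputs are therefore $\pi^{-2}$ times the displacements of the state
\begin{equation}
\omega=(\mc A_{G_1}\otimes\mc A_{G_2})(m).
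\end{equation}
The users can perform this measurement by LOCC if they share the transpose $\omega^T$. Each applies a continuous-variable Bell measurement to the input mode and the local half of $\omega^T$, and announces the result. The state $\omega^T$ has the same form as $\omega$, with $m^T$ in place of $m$. We show that every state of this form can be prepared with one use of $\mc A_{G_2}\circ\mc L_{\eta_1}$.

This is clear if $m$ is a product state, so assume that it is entangled. Normalize covariance matrices so that the vacuum has covariance $\openone$. For some $\nu>1$, the first diagonal block of the covariance matrix of $m$ has determinant $\nu^2$, and the off-diagonal block has determinant $1-\nu^2$. In the state $(\mc A_{G_1}\otimes\mathrm{id})(m)$, the off-diagonal block has determinant $G_1(1-\nu^2)$. By Minkowski's determinant inequality, its first diagonal block $V$ satisfies $\sqrt{\det V}\geq G_1\nu+G_1-1$.

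Take a two-mode Gaussian purification of the first mode of this state. Its off-diagonal block has determinant $1-\det V$. Gaussian purifications are related by Gaussian isometries, so $(\mc A_{G_1}\otimes\mathrm{id})(m)$ is obtained by applying a Gaussian channel $\Sigma\mapsto K\Sigma K^T+N$ to the purifying mode. Comparing the off-diagonal blocks gives
\begin{equation}
0<\kappa:=\det K=\frac{G_1(\nu^2-1)}{\det V-1}\leq\frac{\nu-1}{G_1\nu+G_1-2}\leq\eta_1.
\end{equation}
Complete positivity requires $\sqrt{\det N}\geq1-\kappa$.

Composing this channel with $\mc A_{G_2}$ produces $\omega$. The composite has matrices $K'$ and $N'$ with
\begin{equation}
\det K'=G_2\kappa,\qquad\sqrt{\det N'}\geq G_2(1-\kappa)+G_2-1.
\end{equation}
A Gaussian unitary at the output makes $N'$ proportional to $\openone$, and one at the input then does the same for $K'$. The resulting channel is $\mc A_{G_2}\circ\mc L_\kappa$ followed by classical noise. Since $\mc L_\kappa=\mc L_{\eta_1}\circ\mc L_{\kappa/\eta_1}$, one use of $\mc A_{G_2}\circ\mc L_{\eta_1}$ suffices, as claimed. Hence $\hat P_{\LOCC}(\mc N^M)$ is at most the secret-key capacity of this channel.

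\subsection{The upper bound}

We use the following bounds from Ref.~\cite{PLOB17} (see also Ref.~\cite{WTB17}). A thermal-loss channel with transmissivity $\ell<1$ and environmental photon number $\bar n$ has secret-key capacity at most
\begin{equation}\label{eq:plob}
-\log\big[(1-\ell)\ell^{\bar n}\big]-(\bar n+1)\log(\bar n+1)+\bar n\log\bar n
\end{equation}
if $\bar n<\ell/(1-\ell)$, and zero otherwise. A channel that adds classical Gaussian noise of $\xi$ photons has capacity at most $(\xi-1)\log e-\log\xi$ if $\xi<1$, and zero otherwise.

For $\eta_1<\eta_2$, the channel $\mc A_{G_2}\circ\mc L_{\eta_1}$ is a thermal-loss channel with $\ell=\eta_1/\eta_2$ and $\bar n=\epsilon_2/(\eta_2-\eta_1)$. For $\eta_1=\eta_2$, it adds classical noise with $\xi=\epsilon_1/\eta_1$. Substitution gives the bound $\Phi(\eta_1,\eta_2)$ in both cases.

If $M$ involves homodyne detection, regard a small equal part of the loss of each link as belonging to the relay. After rescaling the outcomes, this adds nondegenerate Gaussian noise to them. The noisy measurement is a classical postprocessing of one in which each homodyne detector is replaced by a sufficiently strong squeezer and a heterodyne detector. The bound just proved applies, with slightly larger transmissivities. Letting the transferred loss tend to zero and using the continuity of $\Phi$ gives the first inequality of the theorem in general.

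It remains to show that $\Phi(\eta_1,\eta_2)<C(\eta_1\eta_2)$. We may assume that $\eta_1+\eta_2>1$. For $\eta_1<\eta_2$, use $\ln x\geq1-1/x$ and the identity $\eta_1\epsilon_1-\eta_2\epsilon_2=(\eta_2-\eta_1)(\eta_1+\eta_2-1)$. They give
\begin{equation}
\Phi\ln2\leq\ln\frac{\eta_2}{\epsilon_1}-\frac{\epsilon_2(\eta_1+\eta_2-1)}{\eta_1\epsilon_1},
\end{equation}
which also holds for $\eta_1=\eta_2$ by continuity. From $\ln x\leq x-1$ we obtain
\begin{equation}
\ln\frac{\eta_2(1-\eta_1\eta_2)}{\epsilon_1}\leq\frac{\epsilon_2(\eta_1+\eta_1\eta_2-1)}{\epsilon_1}<\frac{\epsilon_2(\eta_1+\eta_2-1)}{\eta_1\epsilon_1}.
\end{equation}
The last two displays imply $\Phi\ln2<-\ln(1-\eta_1\eta_2)$.\qed

\end{document}
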